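\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\bb}{\pmb{\beta}}

\begin{document}

\title{\bf The minimax cost of discarding incomplete cases in semi-functional partial linear regression with logistic missingness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the vector parameter of a semi-functional partial linear model whose response is missing at random, the unknown response probability being logistic in the bounded vector covariate $X$. The curve $\cX$ has small-ball probabilities of order $\epsilon^\tau$ and a $\gamma$-H\"older density with respect to a known measure, $\E(X|\cX)$ is $\gamma$-H\"older, and the nonparametric operator is $\alpha$-H\"older, with $\alpha,\gamma\le1$. No smoothness is imposed on the conditional mean of $X$ among the complete cases. We find the minimax rate when the incomplete cases are kept for only $N$ of the $n$ units, exactly if $\alpha\ne\tau/4$ and within a factor $\log n$ otherwise. If $\alpha>\tau/4$, the complete cases alone give the full-sample rate. If $\alpha<\tau/4$ and $\alpha+\gamma\ge\tau/2$, the full sample gives $n^{-1/2}$, the best complete-case rate is $n^{-2\alpha/\tau}$, and $N$ of order $n^{(\tau-4\alpha)/(\tau-2\alpha)}$ is necessary and sufficient to recover $n^{-1/2}$.
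\end{abstract}

\section{Introduction}

The object of this paper is the parameter $\bb\in\mathbb{R}^p$ of the Semi-Functional Partial Linear (SFPL) model
\begin{equation}\label{model}
Y=X^\top\bb+m(\cX)+\varepsilon,\qquad \E(\varepsilon|X,\cX)=0 .
\end{equation}
Here $Y$ is a real response, $X$ is a random vector, $\cX$ is a curve in a semi-metric space $(S,d)$ and $m$ is an unknown operator. The response is seen only when an indicator $\delta$ equals one, and it is missing at random (MAR):
\begin{equation}\label{MAR}
P(\delta=1|Y,X,\cX)=\Delta(X,\cX).
\end{equation}
The units $(Y_i,\delta_i,X_i,\cX_i)$, $i=1,\dots,n$, are independent and identically distributed. Those with $\delta_i=1$ are the complete cases.

Model (\ref{model}) is due to \cite{av06}. Under (\ref{MAR}), kernel estimators were studied by \cite{ws07} for finite-dimensional $\cX$ and by \cite{ling19} for functional $\cX$. \cite{an26} proposed three $k$NN estimators, all of which start from a complete-case fit and then bring in the incomplete cases. Their $\sqrt n$ limit theorems require H\"older continuity, with exponent $\alpha$, of $m$ and of the two conditional means
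$$
g(\chi)=\E(X|\cX=\chi),\qquad g^C(\chi)=\E(X|\cX=\chi,\delta=1).
$$
For small-ball probabilities of order $\epsilon^\tau$, their conditions $\sqrt n\log^2n/k\to0$ and $\sqrt n(k/n)^{\alpha/\tau}\to0$ force $\alpha>\tau$. The condition on $g^C$, part of their assumption (A2)(v), is the one that missingness adds. It does not follow from the condition on $g$, even if $\Delta$ is logistic in $X$, because $g^C$ depends on the whole conditional law of $X$.

Whether incomplete cases can improve an estimator of $\bb$ is an old question, and classical theory answers it in the negative. \cite{kms12} transfer limit theorems from full samples to complete cases, and \cite{ms17} show that efficiency transfers too. These results presuppose that a good estimator exists for the law of the complete cases, which is the role of (A2)(v). On the other hand, \cite{rr97} showed that known selection probabilities can be indispensable when nuisance functions are rough. Without missing data, the rates for such problems on Euclidean domains were obtained by \cite{rob08,rob09}. \cite{ys24} describe the estimating equations that remain reliable when only certain conditional moments of $X$, named by the user, can be estimated well. Recent structure-agnostic bounds for partial linear models are in \cite{gu26} and \cite{hu26}.

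Our aim is to determine how far the $\sqrt n$ rate of \cite{an26} extends once (A2)(v) is removed, and what the incomplete cases are then worth. Suppose that $X$ is bounded, that $\Delta$ is logistic in $X$ with unknown coefficients, and that small-ball probabilities have order $\epsilon^\tau$. Let $m$ be $\alpha$-H\"older, and let $g$ and the density of $\cX$ with respect to a known measure be $\gamma$-H\"older, with $\alpha,\gamma\le1$. Keep all complete cases, but keep the incomplete cases only among the first $N$ units, and put $N_+=\max(N,1)$. Under the assumptions of Section \ref{assum} and for $\alpha\ne\tau/4$, we prove that the minimax rate for $\bb$ is
\begin{equation}\label{rate}
r_{n,N}=n^{-1/2}+n^{-\frac{2(\alpha+\gamma)}{2(\alpha+\gamma)+\tau}}+\frac1{\sqrt{N_+}}\Big(\frac{N_+}{n^2}\Big)^{\alpha/\tau},\qquad 0\le N\le n .
\end{equation}
The first two terms form the rate of \cite{rob09}. The third is the contribution of this paper, and we know of no earlier upper or lower bound of this form. Its lower bound shows that discarding the incomplete cases can cost a power of $n$, although the response probability is bounded away from zero and has only $p+1$ parameters. Its upper bound shows that, for $\alpha>\tau/4$, the complete cases alone supply adequate inverse probability weights, although they need not identify $\Delta$.

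Section \ref{main} presents the estimator, the matching lower bound and, for comparison, the rate when no model is assumed for $\Delta$. Proofs and technical lemmas are collected in Appendix \ref{app}.

\section{Estimators and main results}\label{main}

Fix $n\ge4$ and $N\in\{0,\dots,n\}$. The available data are
\begin{equation}\label{data}
(\cX_i,\delta_i,\delta_iX_i,\delta_iY_i),\ i\le n,\qquad\mbox{and}\qquad X_i,\ i\le N .
\end{equation}
Thus $N=n$ is the usual MAR sample. The lower bounds allow an estimator to use all of (\ref{data}). Our estimator does not use the curves of the incomplete cases, so for $N=0$ it is a complete-case estimator.

We write $X^+=(1,X^\top)^\top$, $\Theta=[-1,1]^{p+1}$ and $\Delta_\theta(X)=\{1+\exp(-\theta^\top X^+)\}^{-1}$. The closed ball with centre $\chi$ and radius $\epsilon$ is $B(\chi,\epsilon)$, and $\lambda$ is a known probability measure on $S$. The Euclidean norm is $|\cdot|$ and the norm of $L^2(\lambda)$ is $\|\cdot\|$. Finally,
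$$
\bar r=r_{n,N}+1_{\{\alpha=\tau/4\}}\,n^{-1/2}N_+^{-1/4}\log n .
$$

\subsection{A weighted pairwise estimator}

\subsubsection{Construction of the estimator}\label{const}

We regress differences of responses on differences of covariates over pairs of close curves, as in \cite{hp05} and \cite{rob08}. Each unit has weight $W_i(\theta)=\delta_i/\Delta_\theta(X_i)$. The new step is the choice of $\theta$. At the true value, $\E\{W(\theta)X^+|\cX\}=(1,g^\top)^\top$ is smooth. We therefore select a $\theta$ for which this function looks smooth at the scales that produce bias. Its roughness is a quadratic functional, which we estimate by a U-statistic as in \cite{lau96}. Fitting a response model by a bias criterion is an idea that appears, in a different form, in \cite{vv15}.

\emph{Cells.} Let $h_l=2^{-l}$. Let $l_0$ be the least integer with
$$
h_{l_0}^{-\tau}\ge\max\big\{n,\ n^{2\tau/(2(\alpha+\gamma)+\tau)}\big\},
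$$
and let $l_1$ be the least integer $l\ge l_0$ with $h_l^{-\tau}\ge n^2/N_+$. For $l_0\le l\le l_1$, take a maximal set $T_l\subset S$ with mutual distances greater than $h_l$. Send each curve to its nearest neighbour in $T_{l_1}$, and each point of $T_{l+1}$ to its nearest neighbour in $T_l$, breaking ties by a fixed order. Curves with the same image in $T_l$ form a cell of level $l$; these partitions are nested. Put $\kappa_l(\chi,\chi')=1/\lambda(A)$ if $\chi$ and $\chi'$ lie in the same level-$l$ cell $A$ and $\lambda(A)>0$, and $\kappa_l(\chi,\chi')=0$ otherwise.

\emph{Weights.} Let $I_1$ contain the first $\lfloor n/2\rfloor$ indices and $I_2$ the others. Let $\U_I[\varphi_{ij}]$ be the average of $\varphi_{ij}$ over $i\ne j$ in $I$. Denote by $\widetilde\theta$ the logistic maximum likelihood estimator over $\Theta$ based on the first $\min(N,\lfloor n/2\rfloor)$ units, with $\widetilde\theta=0$ if $N=0$. Set
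$$
u_l=h_l^{\gamma}+N_+^{-1/4}n^{-1/2}h_l^{-\tau/4},\qquad \omega_l=h_l^\alpha/u_l,
$$
$$
\widehat Q(\theta)=\sum_{l=l_0+1}^{l_1}\omega_l\,\U_{I_1}\Big[(\kappa_l-\kappa_{l-1})(\cX_i,\cX_j)\,W_i(\theta)W_j(\theta)\,X_i^{+\top}X_j^+\Big],
$$
an empty sum being zero. Choose, measurably,
\begin{equation}\label{thetahat}
\widehat\theta\in\arg\min_{\theta\in\Theta}\big\{\widehat Q(\theta)+\bar rN_+|\theta-\widetilde\theta|^2\big\}.
\end{equation}

\emph{Slope.} With $K_{ij}=\kappa_{l_0}(\cX_i,\cX_j)W_i(\widehat\theta)W_j(\widehat\theta)$, let
\begin{equation}\label{betahat}
\widehat\Gamma=\U_{I_2}\big[K_{ij}(X_i-X_j)(X_i-X_j)^\top\big],\qquad
\widehat v=\U_{I_2}\big[K_{ij}(X_i-X_j)(Y_i-Y_j)\big].
\end{equation}
The estimator $\widehat\bb$ is the projection of $\widehat\Gamma^{-1}\widehat v$ onto $[-L,L]^p$, where $L$ is the constant of the next section. It is zero if $\widehat\Gamma$ is singular.

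\subsubsection{Assumptions}\label{assum}

Let $\tau,\alpha,\gamma>0$ and $L\ge4$ be fixed, and let $\pmb{\Sigma}_1=\E\{\mathrm{Var}(X|\cX)\}$.

\medskip\noindent(H1) The semi-metric $d$ is symmetric, obeys the triangle inequality and is at most $1$. For all $\chi\in S$ and $0<\epsilon\le1$, $L^{-1}\epsilon^\tau\le\lambda(B(\chi,\epsilon))\le L\epsilon^\tau$.

\smallskip\noindent(H2) $\cX$ has a density $f$ with respect to $\lambda$, and $L^{-1}\le f\le L$.

\smallskip\noindent(H3) $|m(\chi)-m(\chi')|\le Ld(\chi,\chi')^\alpha$ for all $\chi,\chi'\in S$. The function $f$ and the components of $g$ satisfy the same inequality with exponent $\gamma$.

\smallskip\noindent(H4) $X$ and $\bb$ lie in $[-L,L]^p$, $\E(\varepsilon^2|X,\cX)\le L$, and the eigenvalues of $\pmb{\Sigma}_1$ are at least $L^{-1}$.

\smallskip\noindent(H5) $\Delta(X,\cX)=\Delta_{\theta^*}(X)$ for some unknown $\theta^*\in\Theta$.

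\medskip
For a given $(S,d,\lambda)$ satisfying (H1), let $\mathcal P$ be the set of laws satisfying (\ref{model}), (\ref{MAR}) and (H2)--(H5). The minimax risk is
$$
R_{n,N}=\inf_{T}\sup_{P\in\mathcal P}\big(\E_P|T-\bb|^2\big)^{1/2},
$$
where $T$ ranges over all estimators based on (\ref{data}). The letters $c$ and $C$, and the constants implied by $\asymp$, are positive and depend only on $(p,\tau,\alpha,\gamma,L)$.

\begin{remark}
Assumption (H1) is a two-sided polynomial small-ball condition. It holds, for $L$ large enough and after rescaling, for the projection semi-metrics of \cite{fv06} based on $\tau$ scores, if under $\lambda$ the scores are uniform on a cube. For $\gamma=\alpha$, the conditions on $m$ and $g$ are assumption (A2)(iv) of \cite{an26}. Nothing is assumed about the smoothness of $g^C$.
\end{remark}

\subsubsection{Asymptotic results}

\begin{theorem}\label{upper}
Under (H1)--(H5), for all $n\ge4$ and $0\le N\le n$,
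$$
\sup_{P\in\mathcal P}\E_P|\widehat\bb-\bb|^2\le C\,\bar r^{\,2}.
$$
\end{theorem}

\subsection{The matching lower bound}

\subsubsection{Construction of the example}\label{example}

Take $p=1$ and $\cX\sim\lambda$. Let $Z$ be a bounded operator on $S$, drawn at random once for the whole sample. It oscillates at a small scale $h$ and has $\E Z(\chi)=0$ and $\E Z(\chi)^2=1$ for each $\chi$ (see Lemma \ref{field}). For small $a,b,\vartheta>0$ put
$$
s(x)=3x^2-2,\qquad t=\tanh(\vartheta/2),\qquad \pi_0=(4+2\cosh\vartheta)^{-1}.
$$
We define two laws, indexed by a sign. In both, $X\in\{-1,0,1\}$ and $Y\in\{-1,1\}$, and
\begin{equation}\label{ex}
\begin{gathered}
\Delta_\pm(x)=\frac1{1+e^{\mp\vartheta x}},\qquad
P_\pm(X=x|\cX=\chi)=\pi_0\Big\{\frac1{\Delta_\pm(x)}+bZ(\chi)s(x)\Big\},\\
\E_\pm(Y|X,\cX)=\beta_\pm X+aZ(\cX),\qquad \beta_\pm=\mp abt/2 .
\end{gathered}
\end{equation}
Since $\sum_xs(x)=\sum_xxs(x)=0$, these are probability laws and $g$ is constant. On the three support points,
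\begin{equation}\label{key}
s(x)\Delta_\pm(x)=\{s(x)\pm tx\}/2 .
\end{equation}
Hence $P_\pm(\delta=1|\cX)=3\pi_0$ is constant as well, whereas $g^C=\pm btZ/3$ is rough. The confounding between $g^C$ and $m$ exactly offsets the difference between $\beta_+$ and $\beta_-$. Only pairs of very close curves, or the values of $X$ in the incomplete cases, can reveal the sign.

\subsubsection{Asymptotic results}

\begin{theorem}\label{lower}
Assume (H1) and $\alpha,\gamma\le1$. Then $R_{n,N}\ge c\,r_{n,N}$ for all $n\ge4$ and $0\le N\le n$. The third term of (\ref{rate}) remains a lower bound when $\cX\sim\lambda$ and both $g$ and $P(\delta=1|\cX)$ are known to be constant.
\end{theorem}

Comparing the three terms of (\ref{rate}) gives the following consequences of Theorems \ref{upper} and \ref{lower}.

\begin{corollary}\label{cor}
Assume (H1), $\alpha,\gamma\le1$ and $\alpha\ne\tau/4$. Then $R_{n,N}\asymp r_{n,N}$ uniformly in $N$. In particular:
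\begin{itemize}
\item[(i)] If $\alpha<\tau/4$ and $\gamma>2\alpha^2/(\tau-2\alpha)$, then $R_{n,0}\asymp n^{-2\alpha/\tau}$ and $R_{n,0}/R_{n,n}$ grows like a power of $n$. This includes every $\gamma\ge\alpha$.
\item[(ii)] In all other cases, $R_{n,0}\asymp R_{n,n}$.
\item[(iii)] If $\alpha<\tau/4$ and $\alpha+\gamma\ge\tau/2$, then $R_{n,N_n}=O(n^{-1/2})$ if and only if
$$\liminf_{n\to\infty}\ N_n\,n^{-(\tau-4\alpha)/(\tau-2\alpha)}>0 .$$
\end{itemize}
\end{corollary}

\subsection{An unrestricted missingness mechanism}

Without (A2)(v), some restriction on $\Delta$ is needed if the smoothness of $g$ is to be of any use. The next result, included for comparison, is the rate of \cite{rob09} with one smoothness index set to zero.

\begin{theorem}\label{free}
Assume (H1) and $\alpha\le1$, and replace (H5) by $\Delta\ge L^{-1}$. Then, for every $\gamma$ and uniformly in $N$, the minimax risk has order $n^{-1/2}+n^{-2\alpha/(2\alpha+\tau)}$. The lower bound holds even if $X$ is independent of $\cX$.
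\end{theorem}

\subsection{Some comments on the obtained results}

Take a common exponent $\gamma=\alpha$, as in \cite{an26}, with $\alpha\le1$. The results are then summarized by the following table.
\begin{center}
\begin{tabular}{llcc}
\toprule
Mechanism & Data & Rate if $\alpha<\tau/4$ & Threshold for $n^{-1/2}$\\
\midrule
unrestricted & all cases & $n^{-2\alpha/(2\alpha+\tau)}$ & $\alpha=\tau/2$\\
logistic & complete cases & $n^{-2\alpha/\tau}$ & $\alpha=\tau/4$\\
logistic & all cases & $n^{-4\alpha/(4\alpha+\tau)}$ & $\alpha=\tau/4$\\
\bottomrule
\end{tabular}
\end{center}
So, in the present model, the $\sqrt n$ rate extends from $\alpha>\tau$ to $\alpha>\tau/4$, without (A2)(v) and without any incomplete case. Below $\tau/4$ it is impossible, and the three rates are strictly ordered. The separation is larger when $g$ is smoother than $m$. For $\tau=2$, $\gamma=1$ and $\alpha<1/2$, the full sample gives $n^{-1/2}$ and the complete cases give $n^{-\alpha}$, whose exponent can be arbitrarily small. If $\alpha=1/4$, it takes $N\asymp n^{2/3}$ to close the gap.

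The value $\tau/4$ has a simple interpretation. Close pairs detect an oscillation at scale $h$ once its amplitude exceeds $n^{-1/2}h^{-\tau/4}$, and $m$ can oscillate by $h^\alpha$ at that scale. An undetected oscillation can thus produce a bias $n^{-1/2}h^{\alpha-\tau/4}$, which is harmless at all fine scales when $\alpha>\tau/4$. In that case a wrong $\theta$ is either exposed by the complete cases or does no damage. This is why $\theta^*$ need not be identified when $N=0$; the example (\ref{ex}) with $b=0$ shows that it may not be.

There is no conflict with \cite{kms12} or \cite{ms17}. The smoothness of $g$ restricts the population, and the law of the complete cases does not inherit that restriction. The incomplete cases indicate how to reweight so as to restore it.

We close with the limits of these results. They concern rates, not limit laws, and $\widehat\bb$ uses $\lambda,\tau,\alpha,\gamma$ and $L$. Exponentially small balls are not covered. At $\alpha=\tau/4$ our bounds may differ by a factor $\log n$, although they match there once $N\ge\log^4n$.

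\appendix
\section{Appendix: Proofs}\label{app}

We begin with the technical lemmas, in which (H1) is assumed, and then prove the three theorems.

\subsection{Technical lemmas}

Let $\Pi_l$ be the integral operator on $L^2(\lambda)$ with kernel $\kappa_l$. It is the orthogonal projection onto the functions that are constant on level-$l$ cells. By nestedness, $D_l=\Pi_l-\Pi_{l-1}$ is also an orthogonal projection.

\begin{lemma}\label{cells}
There are at most $Ch_l^{-\tau}$ cells of level $l$, each of diameter at most $4h_l$. Hence, if $F$ is H\"older with exponent $\nu\in\{\alpha,\gamma\}$ and constant at most $C$, then $|F-\Pi_lF|\le Ch_l^\nu$ and $|D_lF|\le Ch_l^\nu$ almost everywhere.
\end{lemma}
\begin{proof}
The balls of radius $h_l/2$ centred in $T_l$ are disjoint, so $|T_l|\le L(2/h_l)^\tau$. By maximality, every curve is within $h_j$ of $T_j$. Its image in $T_l$ is therefore within $\sum_{j\ge l}h_j=2h_l$ of it.
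\end{proof}

\begin{lemma}\label{ustat}
Assume (H2). Let $\varphi_{ij}$ be a fixed symmetric real function of units $i$ and $j$, with $\E(\varphi_{12}^2|\cX_1,\cX_2)\le C$. For $I\in\{I_1,I_2\}$ and $l_0\le l\le l_1$,
$$
\mathrm{Var}\ \U_I[\kappa_l(\cX_i,\cX_j)\varphi_{ij}]\le Ch_l^{-\tau}/n^2 .
$$
\end{lemma}
\begin{proof}
Write $\kappa=\kappa_l(\cX_1,\cX_2)$, and let $O_1$ be the first unit. Hoeffding's variance formula bounds the variance by
$$
Cn^{-1}\E\{\E(\kappa\varphi_{12}|O_1)^2\}+Cn^{-2}\E(\kappa^2\varphi_{12}^2).
$$
As $\E(\kappa|O_1)\le L$, the Cauchy--Schwarz inequality bounds the first expectation by $L\,\E(\kappa\varphi_{12}^2)\le C$. The second is at most $C\iint\kappa_l^2\,d\lambda\,d\lambda\le C|T_l|$. Finally, $h_l^{-\tau}\ge n$.
\end{proof}

\begin{lemma}\label{lip}
Let $V$ be a random smooth function on $\Theta$. Suppose that, at every $\theta$, its partial derivatives of orders $1,\dots,p+2$ have second moments at most $\sigma^2$. Then its Lipschitz constant $\mathrm{Lip}(V)$ satisfies $\E\,\mathrm{Lip}(V)^2\le C\sigma^2$.
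\end{lemma}
\begin{proof}
On $[-1,1]$ one has $\sup|F|\le\int|F|+\int|F'|$. Iterating over the coordinates gives $\sup_\Theta|F|\le\sum_J\int_\Theta|\partial_JF|$, where $J$ runs over the sets of coordinates. Apply this to each first derivative of $V$ and use Minkowski's inequality.
\end{proof}

\begin{lemma}\label{pilot}
Under (H4) and (H5), $\E|\widetilde\theta-\theta^*|^2\le C/N_+$.
\end{lemma}
\begin{proof}
The case $N=0$ is trivial. Otherwise, let $\widehat\ell$ be the average negative log-likelihood, which is based on at least $N/3$ units, and let $\ell=\E\widehat\ell$. Since $X$ is bounded and $\mathrm{Var}(X)-\pmb{\Sigma}_1$ is positive semi-definite, $\E(X^+X^{+\top})$ has eigenvalues at least $c$. So $\ell$ is strongly convex on $\Theta$, and $\nabla\ell(\theta^*)=0$. Because $\widehat\ell(\widetilde\theta)\le\widehat\ell(\theta^*)$,
$$
c|\widetilde\theta-\theta^*|^2\le\ell(\widetilde\theta)-\ell(\theta^*)\le\mathrm{Lip}(\widehat\ell-\ell)\,|\widetilde\theta-\theta^*| .
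$$
Lemma \ref{lip} applies to $\widehat\ell-\ell$ with $\sigma^2=C/N$.
\end{proof}

\begin{lemma}\label{field}
There is $K\ge1$, depending only on $(L,\tau)$, such that for every $h\in(0,1]$ there is a random operator $Z$ on $S$ with the following properties.
\begin{itemize}
\item[(i)] $Z$ and $-Z$ have the same law, and $\E Z(\chi)^2=1$ for all $\chi$.
\item[(ii)] $|Z|\le K$, and $|Z(\chi)-Z(\chi')|\le K\{d(\chi,\chi')/h\}^\nu$ for all $\nu\in(0,1]$.
\item[(iii)] The restrictions of $Z$ to sets at mutual distances at least $4h$ are independent.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\{z_j\}$ be a maximal set with mutual distances greater than $h$. Put $\psi_j(\chi)=\max\{2-d(\chi,z_j)/h,0\}$ and $\psi=(\psi_j)_j$. By maximality, $|\psi(\chi)|\ge1$. If $\psi_j(\chi)>0$, then $B(z_j,h/2)\subset B(\chi,5h/2)$. These balls are disjoint, so at most $K_0=5^\tau L^2$ components of $\psi(\chi)$ are nonzero. With independent uniform signs $\xi_j$, define
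$$
Z(\chi)=\sum_j\xi_j\psi_j(\chi)/|\psi(\chi)| .
$$
Properties (i) and (iii) are immediate, and $|Z|\le K_0^{1/2}$. The map $y\mapsto y/|y|$ is $1$-Lipschitz on $\{|y|\ge1\}$, and at most $2K_0$ indices are active at $\chi$ or $\chi'$. Hence $|Z(\chi)-Z(\chi')|\le2K_0\min\{1,d(\chi,\chi')/h\}$, which gives (ii) with $K=2K_0$.
\end{proof}

The last lemma is a version, for overlapping bumps, of the cellwise mixture bounds of \cite{rob09} and \cite{shen20}.

\begin{lemma}\label{mix}
Draw $Z$ from Lemma \ref{field} and, independently, draw independent curves $\cX_1,\dots,\cX_n$ from $\lambda$. Given these, under hypothesis $j\in\{0,1\}$, let the units produce independent outcomes $o_i$, each with at most $C$ possible values and with probabilities $q_{ji}(o_i|Z(\cX_i))\ge c$. For $A\subset\{1,\dots,n\}$, define
$$
\bar q_{jA}=\E_Z\prod_{i\in A}q_{ji}(o_i|Z(\cX_i)).
$$
Suppose that $|\bar q_{1A}-\bar q_{0A}|\le C^{|A|}\rho$ for all $A$, and that $\bar q_{1\{i\}}=\bar q_{0\{i\}}$ for $i>M$. There are constants $c_1,C_1>0$ such that, if $nh^\tau\le c_1$, the Kullback--Leibler divergence between the two laws of $(\cX_i,o_i)_{i\le n}$ is at most
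$$
C_1\rho^2(M+n^2h^\tau).
$$
\end{lemma}
\begin{proof}
Join $i$ and $i'$ if $d(\cX_i,\cX_{i'})<4h$. By Lemma \ref{field}(iii), given the curves, the outcomes in different connected components are independent. The conditional divergence is thus a sum over components. A component $A$ of size $k$ contributes at most its chi-squared divergence,
$$
\sum_{(o_i)_{i\in A}}(\bar q_{1A}-\bar q_{0A})^2/\bar q_{0A}\le C^k\rho^2 .
$$
The components of size one contribute at most $CM\rho^2$ in total. A component of size $k\ge2$ contains a spanning tree. The edges of a given tree are all present with probability at most $(Ch^\tau)^{k-1}$, as is seen by integrating out leaves. The expected number of such components is therefore at most
$$
\binom nkk^{k-2}(Ch^\tau)^{k-1}\le(en)^k(Ch^\tau)^{k-1}.
$$
Their expected contribution is at most $C\rho^2n^2h^\tau\sum_{k\ge2}(Cnh^\tau)^{k-2}$, and the series is at most $2$ if $c_1$ is small.
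\end{proof}

\subsection{Proof of Theorem \ref{upper}}

All sums over $l$ run from $l_0+1$ to $l_1$. The definitions of $l_0$ and $l_1$ give
\begin{equation}\label{scales}
h_{l_0}^{\alpha+\gamma}+\frac{h_{l_0}^{-\tau/2}}n+\frac{h_{l_1}^\alpha}{\sqrt{N_+}}\le Cr_{n,N}.
\end{equation}
We also have
\begin{equation}\label{sum}
\sum_l\omega_lu_l^2=\sum_l\frac{h_l^{2\alpha}}{\omega_l}=\sum_lh_l^{\alpha+\gamma}+N_+^{-1/4}n^{-1/2}\sum_lh_l^{\alpha-\tau/4}\le C\bar r .
\end{equation}
To check this, suppose that $l_1>l_0$, so that $h_{l_1}^{-\tau}\le2^\tau n^2/N_+$. The sum of the $h_l^{\alpha+\gamma}$ is controlled by (\ref{scales}). The last sum is at most $C$ if $\alpha>\tau/4$, and at most $C\log n$ if $\alpha=\tau/4$. If $\alpha<\tau/4$, it is at most $C(n^2/N_+)^{1/4-\alpha/\tau}$, which produces the third term of (\ref{rate}).

Define the $\mathbb{R}^{p+1}$-valued function
$$
\Phi_\theta(\chi)=f(\chi)\,\E\{W(\theta)X^+|\cX=\chi\}.
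$$
Its first component is denoted by $\Phi^0_\theta$ and the remaining block by $\Phi_\theta^1$. On $\Theta$, $\Delta_\theta$ is bounded away from zero, and the derivatives of $W(\theta)$ of order at most $p+2$ are bounded. Hence $|\Phi_\theta|\le C$ and $|\Phi_\theta-\Phi_{\theta^*}|\le C|\theta-\theta^*|$. Moreover, $\Phi_{\theta^*}=f\cdot(1,g^\top)^\top$ is $\gamma$-H\"older.

\medskip\noindent\emph{Step 1: the selected weights.} For fixed $\theta$,
$$
Q(\theta):=\E\widehat Q(\theta)=\sum_l\omega_l\|D_l\Phi_\theta\|^2\ge0 .
$$
Lemma \ref{cells}, the inequality $h_l^{\gamma}\le u_l$ and (\ref{sum}) give $Q(\theta^*)\le C\bar r$.

Each derivative of $\widehat Q$ is a linear combination of U-statistics covered by Lemma \ref{ustat}. Its standard deviation is therefore at most
$$
C\sum_l\omega_lh_l^{-\tau/2}/n\le C\sqrt{N_+}\sum_l\omega_lu_l^2\le C\sqrt{N_+}\,\bar r .
$$
By Lemma \ref{lip}, $G=\mathrm{Lip}(\widehat Q-Q)$ satisfies $\E G^2\le CN_+\bar r^{\,2}$.

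Put $\varrho=\bar rN_+$. From (\ref{thetahat}),
$$
Q(\widehat\theta)+\varrho|\widehat\theta-\widetilde\theta|^2\le Q(\theta^*)+\varrho|\theta^*-\widetilde\theta|^2+G|\widehat\theta-\theta^*| .
$$
The last term is at most $G^2/\varrho+\frac\varrho2|\widehat\theta-\widetilde\theta|^2+\frac\varrho2|\widetilde\theta-\theta^*|^2$. Taking expectations and using Lemma \ref{pilot}, we get $\E Q(\widehat\theta)+\frac\varrho2\E|\widehat\theta-\widetilde\theta|^2\le C\bar r$. Consequently,
\begin{equation}\label{step1}
\E Q(\widehat\theta)\le C\bar r,\qquad \E|\widehat\theta-\theta^*|^2\le C/N_+ .
\end{equation}

\medskip\noindent\emph{Step 2: the bias.} Condition on the units in $I_1$, and write $\theta=\widehat\theta$ and $\Pi=\Pi_{l_0}$. Let $\widehat b=\widehat v-\widehat\Gamma\bb$. This is the second statistic in (\ref{betahat}) with $Y_i$ replaced by $m(\cX_i)+\varepsilon_i$. By (\ref{MAR}), $\E(\delta\varepsilon|X,\cX)=0$. The conditional mean of $\widehat b$ is thus
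\begin{align*}
b(\theta)&=\iint\kappa_{l_0}(\chi,\chi')\big\{\Phi^1_\theta(\chi)\Phi^0_\theta(\chi')-\Phi^0_\theta(\chi)\Phi^1_\theta(\chi')\big\}\{m(\chi)-m(\chi')\}\,d\lambda(\chi)\,d\lambda(\chi')\\
&=2\int(m-\Pi m)\big\{\Phi^1_\theta\,\Pi\Phi^0_\theta-\Phi^0_\theta\,\Pi\Phi^1_\theta\big\}\,d\lambda .
\end{align*}
The second line uses the symmetry of $\kappa_{l_0}$, and the fact that the expression in braces in that line integrates to zero over each level-$l_0$ cell.

Each component of $b(\theta)/2$ is a difference of two integrals $\int(m-\Pi m)HF\,d\lambda$. Here $F$ is a component of $\Phi_\theta$, and $H$ is bounded and constant on level-$l_0$ cells. Expand
$$
m-\Pi m=\sum_lD_lm+(m-\Pi_{l_1}m).
$$
Multiplication by $H$ commutes with $\Pi_l$ for $l\ge l_0$. So the integral equals
$$
\sum_l\int H\,(D_lm)(D_lF)\,d\lambda+\int H\,(m-\Pi_{l_1}m)(F-\Pi_{l_1}F)\,d\lambda .
$$
Now use Lemma \ref{cells} and the bound $\|\Phi_\theta-\Pi_{l_1}\Phi_\theta\|\le C(h_{l_1}^\gamma+|\theta-\theta^*|)$ to obtain
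$$
|b(\theta)|\le C\sum_lh_l^\alpha\|D_l\Phi_\theta\|+Ch_{l_1}^\alpha\big(h_{l_1}^\gamma+|\theta-\theta^*|\big).
$$
By the Cauchy--Schwarz inequality and (\ref{sum}), the sum is at most $C\{\bar r\,Q(\theta)\}^{1/2}$. Together with (\ref{scales}) and (\ref{step1}), this gives $\E|b(\widehat\theta)|^2\le C\bar r^{\,2}$.

By Lemma \ref{ustat} and (\ref{scales}), the entries of $\widehat b$ and $\widehat\Gamma$ have conditional variances at most $C\bar r^{\,2}$. Hence $\E|\widehat b|^2\le C\bar r^{\,2}$.

\medskip\noindent\emph{Step 3: the denominator.} Let $\Gamma$ be the conditional mean of $\widehat\Gamma$ and let $e$ be a unit vector. We have $\E\{W(\theta)|X,\cX\}\ge c$. For two independent units,
$$
\E\big[\{e^\top(X_1-X_2)\}^2\,\big|\,\cX_1,\cX_2\big]\ge\mathrm{Var}(e^\top X_1|\cX_1).
$$
Since $\int\kappa_{l_0}(\chi,\cdot)\,d\lambda=1$ for almost every $\chi$, (H2) and (H4) give
$$
e^\top\Gamma e\ge c\int\mathrm{Var}(e^\top X|\cX=\chi)\,d\lambda(\chi)\ge c_2
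$$
for a constant $c_2>0$. If the operator norm of $\widehat\Gamma-\Gamma$ is at most $c_2/2$, then $|\widehat\bb-\bb|\le2|\widehat b|/c_2$. By Chebyshev's inequality, the opposite event has probability at most $C\bar r^{\,2}$, and on it $|\widehat\bb-\bb|\le C$. This proves the theorem. \hfill$\Box$

\subsection{Proof of Theorem \ref{lower}}

It suffices to treat $p=1$. For larger $p$, append independent uniform signs to $X$, with zero coefficients in both the regression and the logistic model. We use Le Cam's inequality \citep[Chapter 2]{tsy09} in the following form. If two mixtures of sample laws from $\mathcal P$ have fixed slopes $\beta$ and $\beta'$, and Kullback--Leibler divergence at most $1/2$, then $R_{n,N}\ge|\beta-\beta'|/4$.

In every construction below, $\cX\sim\lambda$ and $Y\in\{-1,1\}$, so the law of $Y$ given $(X,\cX)$ is determined by its mean. We always take $0\le a,b\le1/(4K)$ and $\vartheta\le1/2$. All outcome probabilities are then bounded below by an absolute constant, so the constants of Lemma \ref{mix} do not depend on $a$, $b$ or $\vartheta$. We denote by $\zeta$ a small constant with $\zeta\le\min\{c_1,1/(4K)\}$. Each of the three terms of (\ref{rate}) is treated in turn.

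\medskip\noindent\emph{Third term.} Use the laws (\ref{ex}) with
$$
h^\tau=\zeta N_+/n^2,\qquad a=\zeta h^\alpha,\qquad b=\zeta,\qquad\vartheta=\zeta/\sqrt{N_+}.
$$
By Lemma \ref{field}(ii), $m=aZ$ satisfies (H3). The functions $f$ and $g$ are constant, and $\theta^*=(0,\pm\vartheta)^\top\in\Theta$. Each of the values $X=\pm1$ has conditional probability at least $1/5$, so $\mathrm{Var}(X|\cX)\ge2/5$. Both laws therefore belong to $\mathcal P$ for every realization of $Z$.

Given $Z(\cX_i)=z$, identity (\ref{key}) shows that the outcome $(\delta,X,Y)=(1,x,y)$ has probability
$$
\frac{\pi_0}2\Big[1+\frac{bz}2\{s(x)\pm tx\}\Big]\big[1+y(\beta_\pm x+az)\big].
$$
Averaging over $Z$ with Lemma \ref{field}(i), we obtain
$$
\frac{\pi_0}2\Big[1+y\beta_\pm x+\frac{aby}2\{s(x)\pm tx\}\Big]=\frac{\pi_0}2\Big[1+\frac{aby}2\,s(x)\Big],
$$
which does not depend on the sign. For $i>N$, the only other outcome is $\delta=0$, and its probability is $1-3\pi_0$ under both signs. Thus the averaged laws of a single unit agree for $i>N$.

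For every unit, including those with $i\le N$, and for every $z$, the outcome probabilities under the two signs differ by at most $C\vartheta$. By telescoping, products of $k$ of them differ by at most $Ck\vartheta$. Lemma \ref{mix} applies with $\rho=\vartheta$ and $M=N$, and bounds the divergence by
$$
C_1\vartheta^2(N+n^2h^\tau)\le2C_1\zeta^2 .
$$
This is at most $1/2$ for small $\zeta$. Hence
$$
R_{n,N}\ge\frac{abt}4\ge\frac c{\sqrt{N_+}}\Big(\frac{N_+}{n^2}\Big)^{\alpha/\tau}.
$$
As noted in Section \ref{example}, $g$ and $P(\delta=1|\cX)$ are constant under these laws. This proves the last assertion of the theorem too.

\medskip\noindent\emph{Second term.} The argument follows \cite{rob09}. We may assume that $N=n$ and that $\alpha+\gamma<\tau/2$, since otherwise the first term dominates. Let $P_{a,b}$ have $\Delta=1/2$, $X\in\{-1,1\}$, $g=bZ$, $m=aZ$ and $\beta=-ab$. The outcomes $(0,x)$ and $(1,x,y)$ have probabilities
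\begin{equation}\label{second}
\tfrac14(1+bxz)\qquad\mbox{and}\qquad\tfrac18(1+bxz)\{1+y(az-abx)\}.
\end{equation}
Their averages over $Z$ are $1/4$ and $1/8$, whatever $(a,b)$ is. Choose
$$
h^\tau=\zeta n^{-2\tau/(2(\alpha+\gamma)+\tau)},\qquad a=\zeta h^\alpha,\qquad b=\zeta h^\gamma .
$$
Then $nh^\tau\le c_1$ and $P_{a,b}\in\mathcal P$. Compare $P_{a,b}$ with the law in which the smaller of $a$ and $b$ is replaced by zero; that law is in $\mathcal P$ and has slope zero.

For a set of $k$ units, the averaged product of the probabilities (\ref{second}) is a polynomial in $(a,b)$. The absolute values of its coefficients sum to at most $C^k$. Since $Z$ is symmetric, all its monomials have even total degree. The difference between the two hypotheses consists of the monomials that contain the smaller parameter, and each of these is at most $ab$. Lemma \ref{mix}, with $\rho=ab$ and $M=0$, bounds the divergence by $C_1a^2b^2n^2h^\tau\le C_1\zeta^4$. For small $\zeta$ we conclude that $R_{n,N}\ge ab/4$, which is of the order of the second term.

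\medskip\noindent\emph{First term.} Take $\Delta=1/2$, $X\in\{-1,1\}$, $g=m=0$, and compare $\beta=0$ with $\beta=1/(2\sqrt n)$. The divergence from the first law is at most $n\beta^2=1/4$. \hfill$\Box$

\subsection{Proof of Theorem \ref{free}}

For the upper bound, use (\ref{betahat}) with weights $W_i=\delta_i$, and with $l_0=l_1$ the least integer such that $h_{l_0}^{-\tau}\ge\max\{n,n^{2\tau/(2\alpha+\tau)}\}$. The formula for $b(\theta)$ in Step 2 above remains valid, and Lemma \ref{cells} bounds it by $Ch_{l_0}^\alpha$. Lemma \ref{ustat} bounds the variances by $Ch_{l_0}^{-\tau}/n^2$. Step 3 is unchanged because $\Delta\ge L^{-1}$. This gives the stated rate.

For the lower bound, the term $n^{-1/2}$ is obtained as before, so assume that $\alpha<\tau/2$, $p=1$ and $N=n$. Let $X$ be a uniform sign independent of $\cX\sim\lambda$, let $Y\in\{-1,1\}$, and put
$$
\Delta(x,\chi)=\{1+bxZ(\chi)\}/2,\qquad m=aZ,\qquad\beta=-ab,
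$$
with $b=\zeta$, $h^\tau=\zeta n^{-2\tau/(2\alpha+\tau)}$ and $a=\zeta h^\alpha$. Then $\Delta\ge3/8\ge L^{-1}$. The outcome probabilities are those in (\ref{second}), except that the first becomes $(1-bxz)/4$. Compare this law with the one having $a=0$. The averaged laws of a single unit agree, and the probabilities given $z$ differ by at most $Ca$. Lemma \ref{mix} bounds the divergence by $C_1a^2n^2h^\tau\le C_1\zeta^2$. For small $\zeta$, the risk is therefore at least $ab/4\ge cn^{-2\alpha/(2\alpha+\tau)}$. \hfill$\Box$

\end{document}
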